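# A Minimax Theory of Sample-Based Prior Elicitation from an Uncalibrated Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert draws examples from a belief and rates the plausibility of each, with relative error $\sigma$, on a personal scale that nobody knows. How many bare examples does one rated example replace? We study this question assuming only that more plausible examples tend to receive higher ratings. For an arbitrary family of densities, we show that the ratings multiply the leading entropy term of the sample complexity by $\sigma^2$, at the price of estimating a one-dimensional monotone density. For Hölder densities of smoothness $s$ in dimension $d\ge2$, we determine the optimal exchange rate and find a transition at $s=d$. A rated example is worth $\sigma^{-2}$ bare ones when $s<d$, as if the scale were known, but only $\sigma^{-2(d-1)/(s-1)}$ when $s>d$. In the latter case, the number of rated examples needed for $L^1$ error $\varepsilon$ is of order
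$$\sigma^{2(d-1)/(s-1)}\varepsilon^{-2-d/s}+\varepsilon^{-2-1/s},$$
uniformly in $\sigma\in[0,1]$ and without logarithmic factors.

## 1. Elicitation with Plausibility Reports

Pitcan [1] proposes to elicit a prior $p$ from examples $x_i$ and reported plausibilities $z_i=p(x_i)(1+\sigma\xi_i)$. He fits a parametric density by least squares, allows an unknown constant factor in the reports, and computes the noise level below which the fit beats sample-only maximum likelihood.

The human data examined in [1] point to a harder problem. In all eleven datasets the reports are compressed, behaving like $p^b$ with $b$ between $0.42$ and $0.72$. Under this compression the least-squares estimate of a normal location remains unbiased, while that of a beta shape does not. There is also little reason to trust a power law exactly.

We therefore ask what reports are worth when the whole reporting mechanism is unknown. Reports then say which points are more plausible, and the examples must say by how much. The question is how efficiently these two kinds of information can be combined.

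## 2. Learning from Ordinal Reports

The closest statistical work is that of Xu, Balakrishnan, Singh and Dubrawski [2]. They show that a ranking of the design points reduces Hölder regression with $s\le1$ to isotonic regression. The principle that order information leaves a one-dimensional problem is theirs. Their rankings are exact, have a given Kendall error, or come from comparisons whose accuracy is bounded away from one half. With noisy reports, comparisons between nearly equal plausibilities are almost fair coins, and those are the comparisons that determine the risk.

For parametric densities, Jourdan, Yüce and Flammarion [3] combine samples with preferences that are deterministic or follow a known logistic link. Jourdan and Flammarion [4] treat binary quality labels, including deterministic labels with an unknown threshold. Mikkola, Acerbi and Klami [5] learn belief densities from comparisons whose noise family and level are known.

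Here the reports are noisy, their mechanism is unknown, and the family may be nonparametric. To our knowledge, neither the general bound nor the transition proved below has appeared before.

## 3. A Comparison Based Approach to Elicitation

### 3.1 Reporting Model

Let $\mathcal F$ be a family of densities on a sigma-finite space $(\mathcal X,\mu)$. An *expert* assigns to each plausibility $t>0$ a distribution of real-valued reports. We observe i.i.d. pairs $(X_i,Z_i)$, where $X_i\sim p\in\mathcal F$ and $Z_i$ is a report at plausibility $p(X_i)$. A *$\sigma$-expert* satisfies one condition.

**(A1)** *(Discrimination.)* Independent reports $Z,Z'$ at plausibilities $t>t'$ satisfy
$$\mathrm E\operatorname{sign}(Z-Z')\ \ge\ \frac1{10}\min\Big\{1,\frac{\log(t/t')}{\sigma}\Big\}.$$

For $\sigma=0$ the minimum is read as $1$. Section 6 verifies (A1), for $\sigma\le1$, in the model
$$Z=g(p(X))\,(1+\sigma\xi),\qquad \xi\sim\mathcal N(0,1),\tag{1}$$
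whenever $g>0$ and $g(t)/t^{1/3}$ is nondecreasing. This includes the unknown scale and all the fitted compressions of [1]. Condition (A1) is preserved by any strictly increasing transformation of the reports, and it requires no moments.

Let $N(\varepsilon,\sigma)$ be the least $n$ for which some estimator satisfies $\mathrm P(\|\hat p-p\|_1>\varepsilon)\le1/4$ for every $p\in\mathcal F$ and every $\sigma$-expert. The estimator knows $\mathcal F$ and $\sigma$, but not the expert. Let $N_0(\varepsilon)$ be the same quantity with the reports withheld.

### 3.2 Proposed Estimators

Both of our estimators compare reports in pairs to produce a short list of candidates. Fresh examples then choose from the list by the minimum-distance method [6, 7].

**Lemma 3.1 (Selection).** *Given integrable functions $f_1,\dots,f_M$ and $n$ examples from $p$, one can select $\hat f$ among them with*
$$\mathrm E\|\hat f-p\|_1\le3\min_i\|f_i-p\|_1+C\sqrt{\log(2M)/n}.$$

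*Proof.* Let $P$ be the law of $X$ and $P_n$ the empirical measure. Put $\|\nu\|'=\max_{a,b}|\int\operatorname{sign}(f_a-f_b)\,d\nu|$, and let $\hat f$ minimize $\|f_i-P_n\|'$. For every $i$,
$$\|\hat f-f_i\|_1=\|\hat f-f_i\|'\le2\|f_i-p\|_1+2\|P-P_n\|'.$$
Hoeffding's inequality and a union bound control the last term. ∎

## 4. Minimax Analysis

### 4.1 Arbitrary Families

Write $p^*$ for the decreasing rearrangement of $p$. It is the nonincreasing density on $(0,\infty)$ whose superlevel sets have the same measures as those of $p$. Fix $\varepsilon\in(0,1]$, and let $H,H^*,\ell\ge1$ satisfy the following.

- **(B1)** $\mathcal F$ is covered by at most $e^H$ brackets $[l,u]$ with $0\le l\le u$ and $\int(u-l)\,d\mu\le\varepsilon$.
- **(B2)** $\{p^*:p\in\mathcal F\}$ is covered by at most $e^{H^*}$ balls of $L^1$ radius $\varepsilon$.
- **(B3)** For each $p\in\mathcal F$, some interval of length $\ell$ contains $\log p(X)$ with probability at least $1-\varepsilon$.

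**Theorem 4.1 (Reduction to the rearrangement).** *There is a universal constant $C$ such that, for every $\sigma\ge0$,*
$$N(C\varepsilon,\sigma)\le C\Big(\frac{\sigma^2H+H^*}{\varepsilon^2}+\frac{H+\ell}{\varepsilon}\Big).$$

The corresponding sample-only bound is $CH/\varepsilon^2$. A location family has a single rearrangement, so $H^*=1$. The robustness of location estimates observed in [1] thus extends to every $\sigma$-expert, without symmetry. For uniformly bounded densities on a probability space, $H^*=O(1/\varepsilon)$ whatever the dimension [8, Theorem 2.7.5].

**Corollary 4.1.1 (Multivariate normal priors).** *For the family $\mathcal N(m,\Sigma)$ on $\mathbb R^d$ with $|m|\le1$ and $\frac12I\preceq\Sigma\preceq2I$, and for $\varepsilon\le1/2$,*
$$N(\varepsilon,\sigma)\le C\Big(\frac{1+\sigma^2d^2}{\varepsilon^2}+\frac{d^2}{\varepsilon}\Big)\log\frac d\varepsilon.$$

### 4.2 How many examples is a report worth? A comparison with sample-only estimation

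Fix $d\ge2$, $s>0$ and $L\ge2$. Let $\mathcal F$ consist of the densities $p\ge1/2$ on $[0,1]^d$ with Hölder norm at most $L$. That is, all derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Classically, $N_0(\varepsilon)\asymp\varepsilon^{-2-d/s}$.

**Theorem 4.2 (The exchange rate).** *The following hold for $\varepsilon\le\varepsilon_0$ and $\sigma\in[0,1]$, with $\varepsilon_0$ and all constants independent of $\varepsilon$ and $\sigma$.*

1. *If $s>d$, then*
$$N(\varepsilon,\sigma)\asymp\sigma^{2(d-1)/(s-1)}\varepsilon^{-2-d/s}+\varepsilon^{-2-1/s}.$$
2. *If $s<d$ and $\sigma^2\ge\max\{\varepsilon,\varepsilon^{d/s-1}\}$, then $N(\varepsilon,\sigma)\asymp\sigma^2\varepsilon^{-2-d/s}$.*
3. *If $s=d$, then for each $a\in(0,1)$,*
$$c\sigma^2\varepsilon^{-3}\le N(\varepsilon,\sigma)\le C_a\big(\sigma^{2a}\varepsilon^{-3}+\varepsilon^{-2-1/d}\big).$$

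*The lower bounds already hold in model (1) with $1/2\le g'\le3$.*

For fixed $\sigma>0$ and all sufficiently small $\varepsilon$, it follows that
$$\boxed{\ \frac{N_0(\varepsilon)}{N(\varepsilon,\sigma)}\asymp\begin{cases}\sigma^{-2},&s<d,\\[2pt] \sigma^{-2(d-1)/(s-1)},&s>d.\end{cases}\ }$$

**Remark 4.3 (Noise and distortion interact).** If $g(t)=t$ is known, the reports are regression data and the exchange rate is $\sigma^{-2}$ at every smoothness. If $\sigma=0$ and $s>d$, the unknown distortion costs the one-dimensional complexity $\varepsilon^{-2-1/s}$. One might expect the two costs simply to add. Part 1 shows that they do not. For example, with $d=2$ and $s=3$ the exchange rate falls from $\sigma^{-2}$ to $\sigma^{-1}$.

**Remark 4.4 (Where the exponent comes from).** Divide the cube into cells of side $\varepsilon^{1/s}$, grouped into blocks of $\lambda^d$ cells. Suppose the examples determine $p$ on about $\lambda$ cells per block, and the reports carry these values to the other cells. This saves a factor $\lambda^{d-1}$. However, a flat region may have to be compared with a slope $\lambda^{s-1}$ times steeper, on which few examples have the relevant plausibility. The transfer works as long as $\lambda^{1-s}\gtrsim\sigma^2$.

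**Remark 4.5 (Scope).** We leave a subpolynomial gap in $\sigma$ at $s=d$, and do not determine the very-low-noise regime for $s<d$. The estimators enumerate exponentially long lists. Constants are not tracked, so the results give no numerical verdict at the noise levels near or above one measured in [1].

## 5. Proof of Theoretical Bounds

We use pairwise testing in the tradition of Le Cam and Birgé [9]. We also use the compression idea of Ashtiani et al. [10]: if a short message permits reconstruction, one can decode every message and select among the results. The lower bound is built on a finite staircase in the spirit of Whitney's example [11] and Yomdin's work on near-critical values [12].

The argument has four parts.

1. We prove Theorem 4.1 by matching examples that two candidates order differently (Section 5.1).
2. For smooth densities, we show how reports transfer known values between regions (Sections 5.2 and 5.3).
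3. We find a short message from which two such transfers recover the density (Sections 5.4 and 5.5).
4. We construct densities and distortions that almost cancel each other (Section 5.6).

### 5.1 Reduction to the Rearrangement

We prove Theorem 4.1. Use two samples of size $n$, the ceiling of the expression in parentheses in the theorem. The first sample eliminates brackets through two tests. Let $C_1$ be a large constant and $\tau=C_1H/n$.

*First test.* Each ordered pair of brackets $[l,u],[l',u']$ defines a set $W=\{l>16u'\}$. Eliminate a bracket $[l,u]$ unless, for the sets $W$ arising from all pairs,
$$\tfrac12\int_Wl-\tau\le P_n(W)\le2\int_Wu+\tau.$$

*Second test.* For each pair of brackets, put $\mathcal G=\{0<\max(u,u')\le32\min(l,l')\}$ and
$$\Delta(x,y)=\min\Big\{\log\frac{l(x)}{u(y)},\ \log\frac{l'(y)}{u'(x)}\Big\},\qquad x,y\in\mathcal G.$$
The two logarithms sum to at most $2\log32$, so $\Delta\le4$.

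Among unused examples in $\mathcal G$, repeatedly match the ordered pair with the largest positive $\Delta$. Give it weight $w=\min(1,\Delta/\sigma)$. If $\sum w^2\ge C_1H$, compute $\sum w\operatorname{sign}(Z_x-Z_y)$, where $Z_x$ is the report attached to $x$. Eliminate the first bracket if this sum is at most zero, and the second if it is at least zero.

Fix a bracket $[l,u]$ containing $p$. Conditionally on the examples, (A1) and Hoeffding's inequality show that a given second test eliminates it with probability at most $e^{-C_1H/200}$. Bernstein's inequality handles the first test. For large $C_1$, the bracket survives with probability at least $15/16$.

Suppose it survives, and let $q$ be any density in a surviving bracket $[l',u']$. We bound $\|p-q\|_1$ in terms of $\|p^*-q^*\|_1$.

*Step 1: little mass lies outside $\mathcal G$.* For $W=\{l>16u'\}$, the first test gives $\frac12\int_Wl-\tau\le\frac18\int_Wl+\tau$. Hence $\int_Wl\le6\tau$, and likewise $\int_{W'}l'\le6\tau$ for $W'=\{l'>16u\}$.

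Put $r=(u-l)+(u'-l')$. Then $\max(u,u')$ is at most $l+r$ on $W$, at most $l'+r$ on $W'$, and at most $16\min(l,l')+17r$ elsewhere. Outside $\mathcal G$, the last bound implies $\max(u,u')\le34r$. Therefore
$$\int_{\mathcal G^c}\max(u,u')\le C(\varepsilon+\tau).$$

*Step 2: a level-set formula.* The layer-cake representation gives
$$\|p-q\|_1-\|p^*-q^*\|_1=2\int_{\mathbb R}\min\big(\mu\{q\le e^t<p\},\ \mu\{p\le e^t<q\}\big)\,e^t\,dt.$$
By Step 1, replacing the two sets by their subsets
$$A_t=\mathcal G\cap\{u'<e^t<l\},\qquad B_t=\mathcal G\cap\{u<e^t<l'\}$$
changes the integral by at most $C(\varepsilon+\tau)$.

On these sets, $e^t$ and $p$ agree within a factor $32$. Each $x$ belongs to $A_t\cup B_t$ for $t$ in an interval $J_x$ of length at most $4$. Let $I$ be the interval of (B3), enlarged by $4$ on each side. Then
$$\|p-q\|_1\le\|p^*-q^*\|_1+C(\varepsilon+\tau)+64\int_I\min\big(P(A_t),P(B_t)\big)\,dt.\tag{2}$$

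*Step 3: the empirical integral is small.* Both brackets survived, so their matching has $\sum w^2<C_1H$. Separating the pairs with $\Delta<\sigma$ and applying Cauchy–Schwarz,
$$\sum\Delta\le\sigma\sqrt{C_1Hn}+4C_1H.$$
For an example $x$, let $a(x)$ be the value of $\Delta$ on its matched pair, or zero if it is unmatched. The greedy rule ensures $\Delta(x,y)\le\max(a(x),a(y))$.

Suppose $x\in A_t$ and $y\in B_t$ are examples, with $t$ farther than $a(x)$ from the ends of $J_x$ and farther than $a(y)$ from the ends of $J_y$. Then $\Delta(x,y)>a(x)+a(y)$, which is impossible. Hence $n\min(P_n(A_t),P_n(B_t))$ is at most the number of examples $x$ for which $t\in J_x$ lies within $a(x)$ of an end. Integrating,
$$\int\min\big(P_n(A_t),P_n(B_t)\big)\,dt\le\frac4n\sum\Delta\le C\big(\sigma\sqrt{H/n}+H/n\big).\tag{3}$$

*Step 4: concentration.* Regard $F(x)=(1_{A_t}(x),1_{B_t}(x))_{t\in I}$ as an element of $L^1(I)\oplus L^1(I)$, and set $Y=\|(P_n-P)F\|$. We have $\|F\|\le4$. The inequality $\log v\le v-1$ gives $\mathrm E\|F\|\le32D$, where
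$$D=\int\big[(l-u')_++(l'-u)_+\big]\le\|p-q\|_1.$$
Cauchy–Schwarz gives $\mathrm EY\le C\sqrt{\ell D/n}$. Talagrand's inequality [13] states that, with probability at least $1-e^{-v}$,
$$Y\le2\,\mathrm EY+C\sqrt{v\,\mathrm E\|F\|^2/n}+Cv\sup\|F\|/n.$$
Take $v=H+3$. With probability at least $15/16$, simultaneously for all brackets $[l',u']$,
$$Y\le D/128+C(H+\ell)/n.$$

The integrals in (2) and (3), taken over $I$, differ by at most $Y$. By the choice of $n$, with probability at least $7/8$ every density $q$ in a surviving bracket therefore satisfies
$$\|p-q\|_1\le2\|p^*-q^*\|_1+C\varepsilon.$$

For each ball in (B2), list one $q\in\mathcal F$ that lies in a surviving bracket and has $q^*$ in the ball, if there is one. The ball containing $p^*$ contributes a density within $C\varepsilon$ of $p$. Lemma 3.1 on the second sample and Markov's inequality finish the proof. ∎

For the Hölder family, $H=O(\varepsilon^{-d/s})$ [8, Theorem 2.7.1], $H^*=O(1/\varepsilon)$ and $\ell=O(1)$. This proves the upper bound in part 2 of Theorem 4.2.

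### 5.2 Setting for Smooth Densities

Now let $s\ge d$. Put $\beta=s$ if $s>d$, and fix any $\beta\in(d,d+1]$ if $s=d$. Sections 5.2–5.5 prove
$$N(\varepsilon,\sigma)\le C\big(\sigma^{2(d-1)/(\beta-1)}\varepsilon^{-2-d/s}+\varepsilon^{-2-1/s}\big),\tag{4}$$
which gives the remaining upper bounds. Constants may depend on $s,d,L,\beta$.

At a dyadic *resolution* $\rho\le1$, we rescale space and work with $f(x)=\rho^{-s}p(\rho x)$. Its top-order Hölder constant is at most $L$, and $|\nabla f|\le C\rho^{1-s}$.

Fix a power of two $k\ge s$. A *cell* is a unit lattice cube, and a *patch* is a cube of $k^d$ cells. Let $\mathcal P$ be the polynomials of degree less than $k$ in each variable.

On a patch $T$, the map from $\mathcal P$ to vectors of cell means is a bijection. Indeed, a univariate polynomial with mean zero on $k$ disjoint intervals has $k$ zeros, and the general case is a tensor product. Let $\|P\|_T$ be the largest absolute cell mean of $P\in\mathcal P$. It is equivalent to every other norm on $\mathcal P$. Call $P$ *integral* on $T$ if its cell means are integers.

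We use the following quantities, all determined by the true density.

- $P_T$ is the integral polynomial obtained by rounding the cell means of $f$ on $T$.
- $I(T)$ is the smallest interval containing the cell means of $f$ on $T$.
- $G(T)=1+|I(T)|$ is the *steepness* of $T$. It is at most $C\rho^{1-s}$.
- $v_V(t)=\operatorname{vol}\{x\in V:|f(x)-t|\le K_0\}$ for a set $V$, with $K_0$ as below.

**Lemma 5.1 (Patches).** *There are constants $K_0\ge1$ and $c_0\in(0,1/2]$ such that:*

*(a) $|f-P_T|\le K_0$ on $T$.*

*(b) $v_T(t)\ge c_0/G(T)$ whenever $\operatorname{dist}(t,I(T))\le c_0G(T)$.*

*(c) If the centers of $T,T'$ are at distance $r$, then*
$$G(T')\le C(1+r)^{s-1}G(T),\qquad\|P_{T'}-P_T\|_{T'}\le(2+r)^C.$$

*Proof.* Let $R\in\mathcal P$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center $x_0$ of $T$. Then $|f-R|\le C|x-x_0|^s$ and $|\nabla(f-R)|\le C|x-x_0|^{s-1}$. Thus $\|P_T-R\|_T\le C$, which proves (a). Extrapolating the polynomial $P_T-R$ to $T'$ gives the second bound in (c).

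The nonconstant coefficients of $R$ about $x_0$ are at most $CG(T)$. Hence $|\nabla f(x)|\le CG(T)(1+|x-x_0|)^{s-1}$, which gives the first bound in (c).

For (b), write $G=G(T)$. If $G\le2$, then $|f-t|\le C$ throughout $T$, and it suffices to enlarge $K_0$. Otherwise let $h\in\mathcal P$ have the cell means of $f-t$. Then $|f-t-h|\le C$ on $T$ and $G/4\le\|h\|_T\le2G$.

On some cell $\int h\ge-c_0G$, while on every cell $\int|h|\ge cG$ and $|h|\le CG$. For small $c_0$, this forces $\operatorname{vol}\{h>0\}\ge c'$ within $T$. Similarly $\operatorname{vol}\{h<0\}\ge c'$.

Either $\{0<h<1\}$ has volume at least $c'/2$, or $\min(h_+,1)$ takes each of the values $0$ and $1$ on volume at least $c'/2$. In the second case, the $L^1$ Poincaré inequality gives $\int_{\{0<h<1\}}|\nabla h|\ge c$. Since $|\nabla h|\le CG$, both cases give $\operatorname{vol}\{0<h<1\}\ge c/G$. Adjusting $K_0$ and $c_0$ proves (b). ∎

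### 5.3 Transferring Values by Comparisons

A *reference* consists of a set $U$, a function $h$ on $U$ and a tolerance $e$. It is *valid* if $|h-f|\le e$ on $U$.

Given a reference, a *duel of size $m$* between polynomials $P,P'$ on $T$ proceeds as follows. Call a pair of examples $x\in T$, $y\in U$ informative if $h(y)$ lies between $P(x)$ and $P'(x)$, at distance at least $e+K_0+1$ from both. Without looking at the reports, choose $m$ disjoint informative pairs. If this is impossible, nobody loses.

Otherwise each pair votes for $P$ if $Z_x-Z_y$ has the sign of $P(x)-h(y)$, and for $P'$ if it has the opposite sign. A polynomial loses unless it receives strictly more votes than its opponent.

If the reference is valid and $P=P_T$, then $f(x)-f(y)$ has the predicted sign and magnitude at least one. The two log-plausibilities then differ by at least $\rho^s/L$. For a valid reference independent of the sample, (A1) and Hoeffding's inequality give
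$$\mathrm P(P_T\text{ loses})\le e^{-m\alpha^2/2},\qquad\alpha=\tfrac1{10}\min\{1,\rho^s/(L\sigma)\}.\tag{5}$$

To guarantee enough informative pairs, we use a deterministic condition. Say that $V$ *exposes* $P$ on $T$, with margin $w$ and mass $\gamma$, if for some $J\le G(T)$ there are pairwise disjoint sets $A_1,\dots,A_J\subset T$ and $B_1,\dots,B_J\subset V$ such that:

- each set has volume at least $\gamma/J$;
- for $x\in A_i$ and $y\in B_i$, the value $f(y)$ lies between $f(x)$ and $P(x)$, at distance at least $w$ from both.

If the reference is valid, $V\subset U$ and $w=2e+2K_0+1$, all these pairs are informative for $(P_T,P)$. So if each set contains at least $m/J$ examples, at least one of $P_T,P$ loses.

**Lemma 5.2 (Exposure).** *Let $w\ge1$, $b=w+2K_0$ and $c_1>0$. There are $K,c>0$ with the following property. Suppose $\mathcal L$ is a $4b$-separated set of at least $c_1G(T)$ levels within $c_0G(T)$ of $I(T)$. Suppose also that, for some $\gamma\le1$,*
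$$v_V(t-b),\ v_V(t+b)\ \ge\ \gamma/G(T)\qquad(t\in\mathcal L).$$
*Then $V$ exposes every $P\in\mathcal P$ with $\|P-P_T\|_T>K$, with margin $w$ and mass $c\gamma$.*

*Proof.* By compactness, $\operatorname{vol}\{x\in T:|R(x)|\le r\}\to0$ as $r\to0$, uniformly over $R\in\mathcal P$ with $\|R\|_T=1$. For large $K$, the set $E=\{x\in T:|P-f|\le2b\}$ therefore has volume at most $c_0c_1/4$.

The sets $T\cap\{|f-t|\le K_0\}$, for $t\in\mathcal L$, are disjoint. By Lemma 5.1, each has volume at least $c_0/G(T)$. At least half of them meet $E$ in volume at most $c_0/(2G(T))$.

For each such $t$, choose a subset $A_t$ of volume at least $c_0/(4G(T))$ on which either $P-f>2b$ throughout or $P-f<-2b$ throughout. Take $B_t=V\cap\{|f-t-b|\le K_0\}$ in the first case and $B_t=V\cap\{|f-t+b|\le K_0\}$ in the second. These sets are disjoint and have margin $b-2K_0=w$. The number of pairs lies between $c_1G(T)/2$ and $G(T)$, which gives the stated mass. ∎

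Fix a power of two $\lambda$ with $\lambda_0\le\lambda\le1/\rho$, where $\lambda_0\ge k$ is a large constant power of two. Put $\Lambda=\lambda^{(\beta-d)/2}$. Say that $T$ is *linked* to $T'$ if
$$I(T)\cap I(T')\ne\emptyset,\qquad\Lambda\le G(T)\le G(T')\le\Lambda G(T).$$

**Corollary 5.2.1 (Linked patches).** *There is a constant $K_1$ such that, if $T$ is linked to $T'$, then $T'$ exposes every $P$ with $\|P-P_T\|_T>K_1$, with margin $4K_0+1$ and mass $c/\Lambda$.*

*Proof.* Take $t_0\in I(T)\cap I(T')$ and $b=6K_0+1$. Let $\mathcal L$ consist of the points of $t_0+4b\mathbb Z$ within $c_0G(T)/2$ of $t_0$. Choose $\lambda_0$ so that $b\le c_0\Lambda/2$. Lemma 5.1(b) then gives $v_{T'}(t\pm b)\ge c_0/(\Lambda G(T))$ for $t\in\mathcal L$, and Lemma 5.2 applies. ∎

### 5.4 A Short Message Suffices

Partition the domain into *blocks*, which are cubes of $\lambda^d$ cells. Partition each block into patches called *tiles*, and designate a corner tile as its *base*. Other patches may overlap the tiles. A *line* is an axis-parallel row of $\lambda$ cells in a block.

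The next lemma is the main step. Knowledge of $f$ along a few lines is enough to test almost every tile of a block.

**Lemma 5.3 (The message).** *For each $w\ge1$ there is a constant $K_2$ with the following property. For every block and every $\eta\in(0,1/4]$, there are integers $t_-\le t_+$ and a collection $\mathcal A$ of patches in the block satisfying (a) and (b). Here $V$ is the union of the patches in $\mathcal A$ and all patches of the block linked to one of them.*

*(a) Given the polynomial of the base, one can encode $t_\pm$, $\mathcal A$ and $(P_T)_{T\in\mathcal A}$ in $C\lambda\log^3(1/\eta)$ bits.*

*(b) For all but a fraction $C\eta$ of the tiles $T$, we have $I(T)\subset[t_-,t_+]$, and $V$ exposes every $P$ that has cell means in $[t_-,t_+]$ and satisfies $\|P-P_T\|_T>K_2$. The margin is $w$ and the mass is $c\eta\lambda^{d-\beta}$.*

*Proof.* Rank the cells by their means of $f$. Let $t_-$ be the $\lceil\eta\lambda^d\rceil$-th smallest mean rounded down, and $t_+$ the $\lceil\eta\lambda^d\rceil$-th largest rounded up. All but a fraction $2k^d\eta$ of tiles have $I(T)\subset[t_-,t_+]$. Call a level *central* if it lies in $[t_-+1,t_+-1]$.

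We choose $\mathcal A$ at random. For each $q\in\{1/2,1/4,\dots\}$ with $q\ge\eta$, select each line independently with probability
$$\pi_q=\min\Big\{1,\frac{C_2\log(1/\eta)}{q\lambda^{d-1}}\Big\},$$
where $C_2$ is a large constant. On a selected line, mark those cells that rank among the lowest or highest $\lfloor q\lambda^d\rfloor$ of the block. Put into $\mathcal A$ every patch of the block containing a marked cell.

*Step 1: length of the message.* Consider a selected line with $r\ge1$ marked cells. Encode its position and the successive gaps between marked cells. Encode each patch polynomial relative to the preceding one, starting from the base. By Lemma 5.1(c), the start costs $C\log\lambda$ bits and a gap $a$ costs $C\log(2+a)$ bits. The line therefore costs at most $Cr\log(e\lambda/r)$ bits.

This expression is concave and increasing in $r\in[0,\lambda]$. Averaged over all $d\lambda^{d-1}$ lines, the number of cells eligible for marking is at most $2q\lambda$. By Jensen's inequality, the expected cost for one $q$ is at most
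$$C\pi_q\lambda^{d-1}\cdot q\lambda\log(e/q)\le C\lambda\log^2(1/\eta).$$
There are at most $\log_2(1/\eta)$ values of $q$. Each of $t_\pm$ costs $C\log\lambda$ bits: name its cell and give its offset from the mean of the base polynomial there.

*Step 2: most central levels are covered.* Let $G_{\min}$ and $G_{\max}$ be the extreme steepnesses of patches in the block. Lemma 5.1(c) gives $G_{\max}\le C\lambda^{\beta-1}G_{\min}$. Call $t$ *covered* if
$$v_V(t)\ge c\eta\lambda^{d-\beta}/G_{\min}.\tag{6}$$
We claim that each central $t$ is covered with probability at least $1-\eta$.

Split the cells according to whether their mean exceeds $t$. The smaller part has proportion $q_0\in[\eta,1/2]$. Take the dyadic $q\in[q_0,2q_0)$. The Efron–Stein inequality for the indicator of this part gives
$$q_0(1-q_0)\le\frac{\#\{\text{lines meeting both parts}\}}{4\lambda^{d-1}}.$$
So at least $q\lambda^{d-1}$ lines meet both parts.

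On each such line, choose adjacent cells from opposite parts and a patch $T$ of the block containing both. Then $t\in I(T)$. If the line is selected at $q$, the cell from the smaller part is marked, so $T\in\mathcal A$.

Group these lines by $\lfloor\log_\Lambda G(T)\rfloor$. Because $\beta>d$, the number of groups is bounded. Some group therefore has at least $cq\lambda^{d-1}$ lines. Divide it by steepness into a flatter and a steeper half, placing a median line in both. For large $C_2$, a line of the steeper half is selected with probability at least $1-\eta$. Let $T'$ be its patch.

If the group has steepness below $\Lambda$, Lemma 5.1(b) gives $v_{T'}(t)\ge c_0/\Lambda$, which implies (6). Otherwise every patch of the flatter half is linked to $T'$. Any point belongs to the patches of only boundedly many lines, so
$$v_V(t)\ge cq\lambda^{d-1}/G_{\max}\ge c\eta\lambda^{d-\beta}/G_{\min}.$$
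This proves the claim.

*Step 3: covered levels expose wrong polynomials.* Fix a tile with $I(T)\subset[t_-,t_+]$, and put $b=w+2K_0$.

Suppose first that $|I(T)|\ge8b$. Choose a $4b$-separated set of at least $cG(T)$ levels in $I(T)$, each at distance at least $2b$ from its ends. For each such $t$, both $t\pm b$ are central. By Markov's inequality, with probability at least $1-4\eta$, both are covered for at least half of these $t$. Since $G_{\min}\le G(T)$, Lemma 5.2 gives the exposure in (b).

Suppose next that $|I(T)|<8b$. Fix $t\in I(T)$, so that $|f-t|\le C_3$ on $T$ for a constant $C_3$. Put $b'=C_3+K_0+w$. With probability at least $1-2\eta$, those of $t\pm b'$ that are central are covered.

Let $P$ be as in (b), and put $M=\|P-t\|_T\ge K_2-8b-1$. By symmetry, assume that $P-t$ has mean $+M$ on some cell. Then $t_+\ge t+M$, so $t+b'$ is central when $K_2$ is large. Since $|P-t|\le CM$ on $T$, the set $A=T\cap\{P\ge t+M/2\}$ has volume at least $c$. Take $B=V\cap\{|f-t-b'|\le K_0\}$. For large $K_2$, the pair $A,B$ has margin $w$. By (6) and $G_{\min}\le8b+1$, it has the required mass.

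Thus the expected fraction of tiles violating (b) is at most $C\eta$. With positive probability, neither this fraction nor the message length exceeds three times the bound on its expectation. Fix such an outcome. ∎

### 5.5 Decoding Across Resolutions

Let $\rho\le1/\lambda_0$ be dyadic and put $\delta=\rho^s$. Let $\lambda$ be the largest power of two with $\lambda\le1/\rho$ and $\lambda^{1-\beta}\ge\sigma^2$. Then
$$\lambda^{1-d}\asymp\sigma^{2(d-1)/(\beta-1)}+\rho^{d-1}.\tag{7}$$
If $\lambda<\lambda_0$, then $\sigma$ is bounded below and the sample-only rate gives (4). So assume $\lambda\ge\lambda_0$.

Increasing $\sigma$ only weakens (A1), so we may now assume $\sigma^2=\lambda^{1-\beta}$. Since $\beta\le s+1$, this gives $\sigma^2\ge\delta$. We use three independent samples of size
$$n=\lceil\lambda^{1-d}\rho^{-d}\delta^{-2}\rceil=\lceil\sigma^2\lambda^{\beta-d}\rho^{-d}\delta^{-2}\rceil.$$

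Define
$$\rho_j=2^j\rho,\quad\delta_j=\rho_j^s,\quad\lambda_j=\min(\lambda,1/\rho_j),\quad\eta_j=2^{-j(s+1)-2},\quad n_j=n\rho_j^d$$
for $0\le j\le j_*$, where $\rho_{j_*}=1/\lambda_0$. At resolution $\rho_j$, blocks have side $\lambda_j$, and $\Lambda_j=\lambda_j^{(\beta-d)/2}$. Write $\gamma_{1j}=c/\Lambda_j$ and $\gamma_{2j}=c\eta_j\lambda_j^{d-\beta}$ for the masses in Corollary 5.2.1 and Lemma 5.3. Put $m_{ij}=\lceil n_j\gamma_{ij}/4\rceil$.

Choose a constant $e_2\ge K_0$ such that $\|P-P_T\|_T\le2K_1$ implies $|P-f|\le e_2$ on $T$.

*The message.* At resolution $j_*$, list $P_T$ for every tile, using boundedly many bits. For each $j<j_*$ and each block, give the base polynomial and the message of Lemma 5.3, with $\eta=\eta_j$ and $w=2e_2+2K_0+1$.

Visit the blocks so that consecutive ones are adjacent. The first base costs $C\log(1/\rho_j)$ bits, and each later base costs $C\log\lambda_j$ bits by Lemma 5.1(c). Since $2^{-j}\lambda\le\lambda_j\le1/\rho_j$, the total length is at most
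$$C\sum_j(j+1)^3\lambda_j^{1-d}\rho_j^{-d}\le C\lambda^{1-d}\rho^{-d}\sum_j(j+1)^32^{-j}\le Cn\delta^2.\tag{8}$$
This *correct message* depends on $p$ but not on the data.

*The decoder.* Start from the listed polynomials at resolution $j_*$. For $j=j_*-1,\dots,0$, perform two rounds in each block.

1. Use the first sample. Take the polynomials on $\mathcal A$ as a reference with tolerance $K_0$. On every patch $T$, hold duels of size $m_{1j}$ among all integral polynomials within $\lambda_j^C$ of the base polynomial in $\|\cdot\|_T$. Here $C$ is large enough, by Lemma 5.1(c), to include $P_T$. Call $T$ *certified* if the polynomials that never lose form a nonempty set of diameter at most $2K_1$. Extend the reference to each certified patch using one such polynomial, and raise the tolerance to $e_2$.

2. Use the second sample and the extended reference. On a tile $T$, let $P^\circ$ be the estimate from its parent tile at resolution $j+1$, expressed in the current units. The candidates are the integral polynomials within $K_3$ of $P^\circ$ whose cell means lie in $[t_-,t_+]$. Hold duels of size $m_{2j}$ and output a candidate that never loses. If there is none, keep $P^\circ$.

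Call a tile *accurate* if its output is within $K_2$ of $P_T$. The constant $K_3$ is chosen so that an accurate parent implies $\|P^\circ-P_T\|_T\le K_3$. In the original units, the successive estimates always satisfy
$$\|\hat p_j-\hat p_{j+1}\|_\infty\le C\delta_j.\tag{9}$$

**Lemma 5.4 (Reconstruction).** *With the correct message, $\mathrm E\|\hat p_0-p\|_1\le C\delta$.*

*Proof.* Fix exposing sets for every use of Corollary 5.2.1 and Lemma 5.3(b), over all resolutions, patches and possible integral candidates. These sets are deterministic, and there are at most $\rho^{-C}$ of them.

At resolution $j$, each has rescaled volume $v\ge c\eta_j\lambda^{d-\beta}\rho_j^{s-1}$, because $G(T)\le C\rho_j^{1-s}$. Hence
$$n_jv\ge c\sigma^2\rho^{-s-1}2^{j(d-2)}\ge c/\rho.$$
Let $\mathcal E$ be the event that each set contains at least $n_jv/4$ examples from each of the first two samples. Since $p\ge1/2$, Chernoff's inequality gives $\mathrm P(\mathcal E^c)\le\rho^{-C}e^{-c/\rho}\le C\delta$.

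Say that a tile $T$ at resolution $j<j_*$ *fails* if any of the following occurs.

- It is an exception in Lemma 5.3(b).
- Some $P_{T'}$ loses a first-round duel in its block.
- $P_T$ would lose a second-round duel against some integral polynomial within $2K_3$ of it.

Let $\alpha_j$ be the constant of (5) at resolution $\rho_j$. Because $2^{js}\delta^2/\sigma^2\le\delta_j\le1$, we have $\alpha_j^2\ge c2^{js}\delta^2/\sigma^2$. Thus $n_j\alpha_j^2\ge c2^{j(s+d)}\lambda^{\beta-d}$, and
$$m_{1j}\alpha_j^2\ge c2^j\Lambda_j,\qquad m_{2j}\alpha_j^2\ge c2^j.$$

By (5), the second kind of failure has probability at most $\lambda_j^Ce^{-c2^j\Lambda_j}\le C\eta_j$. In its absence the extended reference is valid, and it is independent of the second sample. The third kind of failure involves a fixed, bounded collection of opponents, so its conditional probability is at most $Ce^{-c2^j}\le C\eta_j$. The expected proportion of failing tiles is therefore at most $C\eta_j$.

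Suppose that $\mathcal E$ holds, $T$ does not fail, and its parent is accurate. On each patch $T'$ linked to a member of $\mathcal A$, Corollary 5.2.1 shows that every candidate farther than $K_1$ from $P_{T'}$ loses to it. These patches are therefore certified, and the extended reference contains $V$.

In the second round, $P_T$ is a candidate and never loses. By Lemma 5.3(b), every candidate farther than $K_2$ from it loses. So $T$ is accurate.

For a point $x$, let $j$ be the largest index at which its tile fails. On $\mathcal E$, its tile at resolution $j+1$ is accurate, so (9) gives $|\hat p_0(x)-p(x)|\le C\delta_j$. If none of its tiles fails, the error is at most $C\delta$. By (9), the error is also bounded by a constant off $\mathcal E$. Therefore
$$\mathrm E\|\hat p_0-p\|_1\le C\delta+C\sum_j\delta_j\eta_j\le C\delta.\qquad∎$$

Now run the decoder on every well-formed message no longer than the bound (8). This produces at most $e^{Cn\delta^2}$ functions. Lemma 3.1, applied to the third sample, selects one with expected error at most $C\delta$. Choose $\rho$ so that $\delta\asymp\varepsilon$ and $4C\delta\le\varepsilon$. Markov's inequality and (7) prove (4). ∎

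### 5.6 Lower Bounds

We use a standard consequence of the Varshamov–Gilbert bound and Fano's inequality [14, Chapter 2]. Suppose densities $p_\omega$ and observation laws $Q_\omega$ are indexed by $\omega\in\{0,1\}^m$, with $m$ larger than a universal constant. Suppose that $\|p_\omega-p_{\omega'}\|_1>2\varepsilon$ whenever $\omega,\omega'$ differ in at least $m/8$ places. Then
$$N(\varepsilon,\sigma)\ge\frac{cm}{\max_\omega\mathrm{KL}(Q_\omega\|Q_0)}.\tag{10}$$
For $0<\sigma\le1$ and $a,a_0\in[1/2,2]$, direct calculation gives
$$\mathrm{KL}\big(\mathcal N(a,\sigma^2a^2)\,\|\,\mathcal N(a_0,\sigma^2a_0^2)\big)\le C(a-a_0)^2/\sigma^2.\tag{11}$$

First take $g(t)=t$ in (1). Perturb the uniform density by $m\asymp\varepsilon^{-d/s}$ disjoint smooth bumps of mean zero, height of order $\varepsilon$ and width of order $\varepsilon^{1/s}$. The divergences are at most $C\varepsilon^2/\sigma^2$. So (10) gives $N\ge c\sigma^2\varepsilon^{-2-d/s}$, completing parts 2 and 3 of Theorem 4.2.

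Now let $s>d$. We build many plateaus at distinct heights, so that one distortion can conceal an independent perturbation on each.

*Step 1: a smooth staircase.* Let $M\ge1$ be a power of two. For $0\le a<M$ with binary digits $a_i$, put $v(a)=\sum_ia_i2^{di}$. If $2^i$ is the largest power of two dividing $a\ge1$, then $0<v(a)-v(a-1)\le2^{di}$.

Lay out $M$ intervals of length $R$, with a gap of length $R2^{di/s}$ between intervals $a-1$ and $a$. Because $s>d$, the total length is at most
$$RM\Big(1+\sum_{i\ge0}2^{-i(1-d/s)}\Big)=:C_4RM.$$
Take $R=1/(2C_4M)$.

Let $F$ equal $R^sv(a)$ on interval $a$, and keep it constant after the last interval. Fill each gap with a rescaled copy of a fixed smooth step that is constant near its ends. Each jump is at most the $s$-th power of its gap length. Hence $F$ has Hölder norm bounded independently of $M$.

The same holds for $S(x)=\sum_{i=1}^d2^{i-1}F(x_i)$. This function is constant on $M^d$ cubes of side $R$, which we call plateaus and index by $z$. Their total volume is a constant, at most $1/2$. On plateau $z$ we have $S=R^sN_z$, where the integers $N_z$ interleave the binary digits of the coordinates of $z$. In particular, the $N_z$ are distinct.

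*Step 2: a shallow hill on each plateau.* Let $\lambda$ be a multiple of four that exceeds a large constant. Put $\nu=\lambda^{1-s}\le1/4$ and $\delta=(R/\lambda)^s$. Averaging over $u\in[1/4,1/2]$ shows that, for some such $u$, the set
$$B=\{x:S(x)/R^s\in\mathbb Z+[u,u+\nu]\}$$
has volume at most $4\nu$. When $M=1$, we have $S=0$ and $B$ is empty.

Fix smooth functions $\chi,h$ with values in $[0,1]$ and compact support in the open unit cube. Require $\chi=1$ on the support of $h$. Take $h$ radially decreasing, with maximum $1$ and nonzero gradient where $1/4\le h\le3/4$. Let $\chi_z,h_z$ be their rescalings to plateau $z$. For a small constant $\kappa$, define
$$f_0=1+\kappa S+\kappa R^s\sum_z(u\chi_z+\nu h_z),\qquad t_z=1+\kappa R^s(N_z+u).$$
The intervals $W_z=[t_z,t_z+\kappa R^s\nu]$ are disjoint, and the values of $f_0$ on plateau $z$ meet only $W_z$. Off the plateaus, $f_0$ enters these intervals only on $B$.

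*Step 3: perturbations hidden by the distortion.* Fix a smooth nonzero $\psi\ge0$, supported in $(0,1)$, with $|\psi'|\le1/2$. Use $m=M^d\lambda/2$ bits $\omega_{z,i}$, indexed by plateaus $z$ and integers $\lambda/4\le i<3\lambda/4$. Set
$$\varphi_\omega(t)=t+\kappa\delta\sum_{z,i}\omega_{z,i}\,\psi\Big(\frac{t-t_z}{\kappa\delta}-i\Big).$$
Then $1/2\le\varphi_\omega'\le3/2$ and $\varphi_\omega(t)\ge t$. The map $\varphi_\omega$ sends each $W_z$ onto itself and is the identity elsewhere.

Let $f_\omega=\varphi_\omega\circ f_0$ on the plateaus and $f_\omega=f_0$ off them. Since $R^s\nu=\delta\lambda$,
$$f_\omega-f_0=\kappa\delta\sum_{z,i}\omega_{z,i}\,\psi(\lambda h_z-i).\tag{12}$$
Derivatives of (12) of order $j\le\lceil s\rceil$ are at most $C\kappa(R/\lambda)^{s-j}$. Thus $f_\omega-1$ has Hölder norm at most $C\kappa$. For small $\kappa$, the density $p_\omega=f_\omega/c_\omega$, with $c_\omega=\int f_\omega$, lies in $\mathcal F$.

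Pair $p_\omega$ with the expert (1) whose distortion is
$$g_\omega(t)=\varphi_\omega^{-1}(c_\omega t).$$
We have $1/2\le g_\omega'\le3$ and $tg_\omega'(t)/g_\omega(t)\ge2/3$, so (A1) holds.

The mean report at $x$ is $\varphi_\omega^{-1}(f_\omega(x))$. It equals $f_0(x)$ on every plateau and everywhere outside $B$. On $B$ it differs from $f_0(x)$ by at most $C\delta$. Also $\|p_\omega-p_0\|_\infty\le C\delta$. By the chain rule and (11),
$$\mathrm{KL}(Q_\omega\|Q_0)\le C\delta^2\qquad\text{if }\lambda^{1-s}\le\sigma^2\text{ or }M=1.\tag{13}$$
When $M=1$ the conditional report laws coincide, so this includes $\sigma=0$.

*Step 4: separation.* The summands of (12) have disjoint supports, and each integrates to at least $c\delta R^d/\lambda$ when its bit is one. Changing $m/8$ bits therefore gives $\|f_\omega-f_{\omega'}\|_1\ge c\delta$.

The two functions agree, and are at least one, on half the cube. Hence $|c_\omega-c_{\omega'}|\le C\|p_\omega-p_{\omega'}\|_1$. The triangle inequality then gives $\|p_\omega-p_{\omega'}\|_1>2c_2\delta$ for a constant $c_2>0$.

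Put $\rho=(\varepsilon/c_2)^{1/s}$. If $R/\lambda\in[\rho,2\rho]$ and the condition in (13) holds, then (10) yields
$$N(\varepsilon,\sigma)\ge cR^{-d}\lambda\delta^{-2}\ge c\lambda^{1-d}\varepsilon^{-2-d/s}.$$
Taking $M=1$ and $\lambda\asymp1/\rho$ gives $N\ge c\varepsilon^{-2-1/s}$ for every $\sigma\in[0,1]$.

For $\sigma>0$, take instead the smallest admissible $\lambda$ with $\lambda^{1-s}\le\sigma^2$, so that $\lambda\asymp\sigma^{-2/(s-1)}$. If $\lambda\rho\le1/(2C_4)$, a suitable $M$ exists and
$$N(\varepsilon,\sigma)\ge c\sigma^{2(d-1)/(s-1)}\varepsilon^{-2-d/s}.$$
Otherwise this expression is at most a constant times $\varepsilon^{-2-1/s}$, which is already a lower bound. This completes the proof of Theorem 4.2. ∎

## 6. Appendix: verification of conditions (A1) and (B1)–(B3)

*Model (1).* The case $\sigma=0$ is immediate. Otherwise let $t>t'$, and put $a=g(t)$, $a'=g(t')$ and $r=\log(a/a')\ge\frac13\log(t/t')$. Then $\mathrm E\operatorname{sign}(Z-Z')=2\Phi(y)-1$, where
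$$y=\frac{a-a'}{\sigma\sqrt{a^2+a'^2}}\ge\frac{1-e^{-r}}{\sigma\sqrt2}\ge0.445\min(1,r/\sigma).$$
The last step uses $\sigma\le1$. Since $2\Phi(y)-1\ge0.68\min(1,y)$, the expectation is at least $0.3\min(1,r/\sigma)$. This implies (A1).

*Corollary 4.1.1.* The parameter set is convex, and on it the gradient of $\log p_{m,\Sigma}(x)$ in $(m,\Sigma)$ has norm at most $C(d+|x|^2)$. A parameter ball of radius $r$ therefore lies in the bracket with endpoints $p_{m,\Sigma}\,e^{\pm Cr(d+|x|^2)}$. This bracket has $L^1$ size $O(rd)$ when $rd$ is small. Taking $r=c\varepsilon/d$ gives $H\le Cd^2\log(d/\varepsilon)$.

The rearrangement depends only on $\det\Sigma$, and rearrangement is an $L^1$ contraction. It suffices to cover $\mathcal N(0,vI)$ for $v\in[1/2,2]$, which gives $H^*\le C\log(d/\varepsilon)$. Finally, $\log p(X)$ is a constant minus $\chi_d^2/2$, so $\ell\le C(d+\log(1/\varepsilon))$. Apply Theorem 4.1 with $\varepsilon$ reduced by a constant factor. ∎
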